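\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}

\title{Folding pooling: optimal size exponents for orientation pooling\\ by convex networks of subpolynomial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation-invariant pattern detectors maximize a band-limited filter response over $SO(3)$. Sampling the group to accuracy $\eps$ takes order $\eps^{-3/2}$ rotations. Here, we determine how much can be saved by convex networks, that is, circuits of maxima and nonnegative weighted sums. This class contains all sampling schemes and all input convex ReLU networks. We construct a folding operation that pools responses of Wigner degree below a fixed $L$ with $O(\eps^{-5/4}\log(1/\eps))$ two-input gates in logarithmic depth. For every $L\ge3$, we prove that the exponent $5/4$ is optimal among convex networks of depth $\eps^{-o(1)}$. For $L=2$, the optimal exponent is $1$ without any restriction on depth. Also at unrestricted depth, the optimal exponent is $1/2$ for the largest eigenvalue of a symmetric $3\times3$ matrix and $1/4$ for planar rotations with $L\ge3$. The planar problem with $L=3$ has linear programs of polylogarithmic size, so this last bound cannot be obtained from extension complexity.
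\end{abstract}

\section{Introduction}

Patterns in medical scans and molecular densities occur in arbitrary orientations. A direct way to recognize them is to compare the data with every rotated copy of a filter and keep the best response. ILPO-Net, introduced by Zhemchuzhnikov and Grudinin \cite{ilpo}, makes this practical for filters of general shape. At each voxel, the response is a function on $SO(3)$ whose Wigner expansion has degrees below a small number $L$. A few ordinary convolutions give all of its coefficients.

It remains to find the maximum of this function. In \cite{ilpo}, this is done on a grid of $K^3$ rotations. That paper proves that $K$ of order $1/\eps$ guarantees an error $\eps$, and observes errors of order $K^{-2}$ for $L=3$. It names the large number of rotations as one of the two main obstacles to orientation pooling. Better grids can only change the constant, since the best ones have order $\eps^{-3/2}$ points.

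Sampling is attractive because it is a fixed circuit whose output, like the true maximum, is a convex function of the coefficients. Every circuit made of maxima and nonnegative weighted sums shares these properties. Such a circuit can have exponentially many linear pieces, and so could in principle represent a very fine grid with very few gates.

This paper determines how far that possibility goes. A convex network can search along an arc at logarithmic cost, provided that the arc cannot contain two competing peaks. Any such network of subpolynomial depth gains essentially nothing more. On $SO(3)$, the resulting size is $\eps^{-1+o(1)}$ for $L=2$ and $\eps^{-5/4+o(1)}$ for each fixed $L\ge3$. The depth restriction is needed only for the second statement.

\section{Related Work}

Max pooling over finitely many orientations appears in group convolutional networks \cite{cohen} and in texture classification \cite{marcos}. Andrearczyk et al.\ \cite{andrearczyk} combined it with steerable filters in 3D, and ILPO-Net \cite{ilpo} uses general band-limited filters. Cahill et al.\ \cite{cahill} studied the exact maximum over a group, under the name of max filtering, as a means of separating orbits. Our subject is the size of a circuit that evaluates it.

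Input convex neural networks (ICNNs) were introduced by Amos et al.\ \cite{amos}. Three approaches to their limitations are relevant here. The first counts the affine pieces needed for an approximation, as in \cite{liu}. For deep networks this gives only logarithmic bounds on size. The second uses polytopes that have no nontrivial Minkowski summands \cite{shephard}. Valerdi \cite{valerdi} and Bakaev et al.\ \cite{bakaev} obtained depth lower bounds in this way.

The third approach is the closest to ours in its aim. Hertrich and Loho \cite{hertrich} showed that an ICNN yields a linear program of comparable size, so that lower bounds on extension complexity apply at every depth. For semidefinite cones, such bounds are known when the dimension grows \cite{braun,fawzipoly}. In fixed dimension, Fawzi \cite{fawzisoc} ruled out an exact second-order cone representation of the $3\times3$ cone. These results do not give the dependence on $\eps$ for a fixed pooling problem. In the other direction, reflections give very small linear programs for the disc \cite{bental} and for cyclic polytopes \cite{bogomolov}.

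Our construction combines the reflection idea with de Casteljau subdivision \cite{farin}. Our lower bound starts from the exchange of subcomputations, which is classical for monotone circuits \cite{jerrum}, and can be read as a quantitative form of Minkowski indecomposability. The contributions are:
\begin{enumerate}
\item a convex pooling operation that is polynomially smaller than every sampling scheme;
\item a lower bound at arbitrary depth, with matching exponent for planar rotations, for symmetric eigenvalue problems of orders three and four, and for $SO(3)$ with $L=2$;
\item a tradeoff between size and depth that gives the matching exponent for $SO(3)$ with $L\ge3$ at subpolynomial depth.
\end{enumerate}

\section{Theory}

\subsection{Problem statement}

The response of a band-limited filter at one voxel has the form
\begin{equation}
h(\mathcal R)=\sum_{l=0}^{L-1}\ \sum_{m_1,m_2=-l}^{l}h^l_{m_1m_2}\mathcal D^l_{m_1m_2}(\mathcal R),\qquad \mathcal R\in SO(3),
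\label{eq:wigner}
\end{equation}
where the $\mathcal D^l$ are the real Wigner matrices. Let $V_{n,k}$, for $n,k\ge1$, be the space of real forms of degree $2k$ in $n+1$ variables, restricted to the sphere $S^n$ and equipped with the supremum norm. Writing rotations as unit quaternions identifies the functions \eqref{eq:wigner} with $V_{3,L-1}$. In the same way, responses on $SO(2)$ with frequencies below $L$ form $V_{1,L-1}$. The maximum of an element of $V_{n,1}$ is the largest eigenvalue of a symmetric matrix of order $n+1$.

A \emph{convex network} is a finite acyclic circuit whose input nodes are arbitrary affine functions of $h\in V_{n,k}$. Each gate takes two earlier nodes $F_1,F_2$ and computes
\begin{equation}
\max(F_1,F_2)\qquad\text{or}\qquad \lambda_1F_1+\lambda_2F_2,\quad \lambda_1,\lambda_2\ge0 .
\end{equation}
Nodes may be reused freely, and the weights are arbitrary nonnegative reals. The \emph{size} $s$ is the number of gates. The \emph{depth} $D$ is the largest number of gates on a path. An ICNN with ReLU or maxout units and $W$ nonzero weights is a convex network of size $O(W)$, and the conversion multiplies its depth by $O(\log W)$. A network with output $F$ has \emph{error} $\eps$ if
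\begin{equation}
\Big|F(h)-\max_{S^n}h\Big|\le\eps\qquad\text{whenever }\|h\|\le1 .
\end{equation}
Its output then changes by at most $2\eps$ when such an $h$ is rotated.

Throughout, $n$ and $k$ are fixed, $\eps$ is sufficiently small, and unspecified constants depend only on $n$ and $k$. Sampling has size $\Theta(\eps^{-n/2})$. Indeed, a net of spacing $c\sqrt\eps$ suffices, because the gradient vanishes at a maximum. The responses $h(v)=\langle v,v'\rangle^2$ show that spacing $O(\sqrt\eps)$ is necessary, up to antipodes.

It is convenient to minimize $f=-h$. This replaces every maximum gate with a minimum gate, and we use this form in the construction and in all proofs.

\subsection{Method}
\label{sec:method}

Consider a cubic $P(y)=a+by+cy^2+dy^3$ on $[-1,1]$, stored as its four B\'ezier coefficients. De Casteljau's algorithm uses only averages to produce the B\'ezier coefficients of the two halves $P(\pm x)$, $x\in[0,1]$. These are
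\begin{equation}
a,\qquad a\pm\tfrac13b,\qquad a\pm\tfrac23b+\tfrac13c,\qquad a+c\pm(b+d).
\end{equation}
Their entrywise minimum is the list of B\'ezier coefficients of
\begin{equation}
Q(x)=a-|b|x+cx^2+d'x^3,\qquad d'=|b|-|b+d|,\qquad |d'|\le|d| .
\label{eq:fold}
\end{equation}
We call $(\Phi P)(y)=Q((1+y)/2)$ the \emph{fold} of $P$. A fold costs a constant number of gates. It acts as a step of a binary search that keeps the better half of the interval. Let $M_N(P)$ be the smallest B\'ezier coefficient of $\Phi^NP$.

For $k\ge2$, folding pooling has four steps.
\begin{enumerate}
\item \textbf{Covering.} Choose $O(\eps^{-(n-1)/2})$ great circles that pass within $c\sqrt\eps$ of every point. Cut them into arcs of length of order $\eps^{1/4}$.
\item \textbf{Local expansion.} On each arc, form the cubic Taylor polynomial $P$ of $f$. Its coefficients are linear in $f$.
\item \textbf{Folding.} Compute $M_N(P)$ with $N=O(\log(1/\eps))$.
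\item \textbf{Pooling.} Take the minimum over all arcs.
\end{enumerate}
A fold may mix coefficients from the two halves and create a value that $P$ does not take. Appendix~\ref{app:upper} shows that such values never fall more than $O(\eps)$ below the global minimum of $f$. For $k=1$, a simpler recursion treats a whole circle at once.

\section{Results}

\subsection{Optimal exponents}

Define
\begin{equation}
\gamma=\gamma(n,k)=
\begin{cases}
(n-1)/2,& k=1,\\
(n-1)/2+1/4,& k\ge2,
\end{cases}
\qquad\qquad
\Lambda=e^{\sqrt{\log(1/\eps)}}=\eps^{-o(1)} .
\end{equation}

\begin{theorem}
\label{thm:upper}
For all $n,k\ge1$, there is a convex network on $V_{n,k}$ with error $\eps$, size $O(\eps^{-\gamma}\log(1/\eps))$ and depth $O(\log(1/\eps))$.
\end{theorem}

\begin{theorem}
\label{thm:any}
For all $n,k\ge1$, every convex network on $V_{n,k}$ with error $\eps$, of any depth, has size
\[
s\ge\Lambda^{-C}\eps^{-\min(\gamma,1)} .
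\]
\end{theorem}

\begin{theorem}
\label{thm:depth}
For $k\ge2$, every convex network on $V_{3,k}$ with error $\eps$, size $s$ and depth $D$ satisfies
\[
s\,D^{3/8}\ge\Lambda^{-C}\eps^{-5/4} .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper}, \ref{app:any} and \ref{app:depth}. Table~\ref{tab} lists the cases in which they give a sharp positive exponent.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Problem} & $(n,k)$ & \textbf{Sampling} & \textbf{Convex networks} & \textbf{Allowed depth}\\
\midrule
$SO(2)$, $L\ge3$ & $(1,\ge2)$ & $1/2$ & $1/4$ & any\\
$\lambda_{\max}$, order $3$ & $(2,1)$ & $1$ & $1/2$ & any\\
Forms of degree $2k\ge4$ on $S^2$ & $(2,\ge2)$ & $1$ & $3/4$ & any\\
$SO(3)$, $L=2$; $\lambda_{\max}$, order $4$ & $(3,1)$ & $3/2$ & $1$ & any\\
$SO(3)$, $L\ge3$ & $(3,\ge2)$ & $3/2$ & $5/4$ & $\eps^{-o(1)}$\\
\bottomrule
\end{tabular}
\caption{An entry $\alpha$ means that the smallest size with error $\eps$ is $\eps^{-\alpha+o(1)}$.}
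\label{tab}
\end{table}

The lower bounds rest on one observation. The polynomial $1$ is a signed combination of three squares, each of which has a zero. A linear input node respects this identity. The true minimum does not, since it vanishes on every square with a zero. We follow the corresponding signed combination of values through the network. It can change appreciably only near gates that serve a small set of orientations, so many such gates are needed.

\subsection{Comparison with linear programs}

\begin{corollary}
Pooling over $SO(2)$ with $L=3$ is achieved with error $\eps$ by a function whose epigraph has a linear extended formulation with $O(\log^2(1/\eps))$ inequalities. Every ReLU ICNN with error $\eps$ for this problem has at least $\eps^{-1/4+o(1)}$ nonzero weights and $\eps^{-1/8+o(1)}$ neurons.
\end{corollary}

\begin{proof}
Let $Y$ be an equally spaced grid in $[-1,1]$ of spacing $c\sqrt\eps$. Sample $h\in V_{1,2}$ in the directions $(1,y)$ and $(y,1)$, $y\in Y$. The sampled maximum is at most $t$ exactly when the quartics $t(1+y^2)^2-h(1,y)$ and $t(1+y^2)^2-h(y,1)$ are nonnegative on $Y$.

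By \cite[Theorem 5]{bogomolov}, the convex hull of $\{(y,y^2,y^3,y^4):y\in Y\}$ has an extended formulation of size $O(\log^2|Y|)$. By linear programming duality, so does the cone of affine functions that are nonnegative on it. This proves the first claim. The second follows from Theorem~\ref{thm:any}, since $N$ neurons in fixed input dimension carry $O(N^2)$ weights.
\end{proof}

Thus the passage from ICNNs to linear programs in \cite{hertrich} can lose exponentially much, even for approximation in five input variables.

\section{Discussion and Conclusion}

Sampling is not the smallest convex circuit for orientation pooling. At subpolynomial depth, folding attains the best exponent on $SO(3)$ for every fixed $L\ge3$, and the band limit matters to the exponent only through the step from $L=2$ to $L=3$.

One case remains unresolved. For $SO(3)$ with $L\ge3$ and unrestricted depth, we prove only that the exponent lies between $1$ and $5/4$. Our sharp bounds count two-input gates, which corresponds to weights rather than neurons. They do not cover circuits that subtract or divide hidden values, such as Newton's method or the soft maximum of \cite{ilpo}. The gain from folding is asymptotic, and we have not measured it at the coarse accuracies used in training.

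\begin{thebibliography}{99}
\bibitem{amos} B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
\bibitem{andrearczyk} V. Andrearczyk et al. Local rotation invariance in 3D CNNs. arXiv:2003.08890.
\bibitem{bakaev} E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. Preprint, 2025.
\bibitem{bental} A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26:193--205, 2001.
\bibitem{bogomolov} Y. Bogomolov, S. Fiorini, A. Maksimenko, K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138.
\bibitem{braun} G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957.
\bibitem{cahill} J. Cahill, J. W. Iverson, D. G. Mixon, D. Packer. Group-invariant max filtering. arXiv:2205.14039.
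\bibitem{cohen} T. S. Cohen, M. Welling. Group equivariant convolutional networks. arXiv:1602.07576.
\bibitem{farin} G. Farin. \emph{Curves and Surfaces for CAGD}. Morgan Kaufmann, 2002.
\bibitem{fawzisoc} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. arXiv:1610.04901.
\bibitem{fawzipoly} H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.
\bibitem{hertrich} C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{jerrum} M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM} 29:874--897, 1982.
\bibitem{liu} K. Liu, J. Hu, W. Peng. SOC-ICNN: From polyhedral to conic geometry for learning convex surrogate functions. arXiv:2604.22355.
\bibitem{marcos} D. Marcos, M. Volpi, D. Tuia. Learning rotation invariant convolutional filters for texture classification. arXiv:1604.06720.
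\bibitem{shephard} G. C. Shephard. Decomposable convex polyhedra. \emph{Mathematika} 10:89--95, 1963.
\bibitem{valerdi} J. L. Valerdi. On minimal depth in neural networks. Preprint, 2024.
\bibitem{ilpo} D. Zhemchuzhnikov, S. Grudinin. ILPO-NET: Network for the invariant recognition of arbitrary volumetric patterns in 3D. arXiv:2403.19612.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Upper bound of the folding error}
\label{app:upper}

Minima of cubics are taken over $[-1,1]$.

\begin{lemma}
\label{lem:fold}
Let $P(y)=a+by+cy^2+dy^3$. The limit $M(P)=\lim_N M_N(P)$ exists, and
\[
0\le M(P)-M_N(P)\le C2^{-N}\|P\|,\qquad \min P-2|d|\le M(P)\le\min P .
\]
If $c>0$ and $c\ge3|d|$, then also $M(P)\ge\min P-d^2/c$.
\end{lemma}

\begin{proof}
The B\'ezier coefficients of $\Phi P$ lie between the smallest and the largest coefficient of $P$. Subdivision divides the largest difference of consecutive coefficients by at least two, and an entrywise minimum preserves this bound. Hence all coefficients of $\Phi^NP$ tend to a common limit at the stated rate, and $M(P)=\lim_N\min\Phi^NP$. The Bernstein basis is nonnegative, so $Q(x)\le\min\{P(x),P(-x)\}$ in Eq.~\eqref{eq:fold}. This gives $M(P)\le\min P$.

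If $|b|\ge|d|$, then $Q$ is one of the two halves, and the fold preserves the minimum. In particular, $M(P)=\min P$ when $d=0$. The map $M$ is $1$-Lipschitz in the maximum norm of the B\'ezier coefficients, and the coefficients of $y^3$ are $\pm1$. Comparing $P$ with $P-dy^3$ gives $M(P)\ge\min P-2|d|$.

Now let $c>0$ and $c\ge3|d|$. If $|b|<|d|$, then $\min P\le a$, while on $[0,1]$
\[
Q(x)\ge a-|d|x+(c-|d|)x^2\ge a-\frac{3d^2}{8c}.
\]
So one fold lowers the minimum by at most $3d^2/(8c)$. The quadratic and cubic coefficients of $\Phi P$ are $c_1=c/4+3d'/8\ge c/8$ and $d_1=d'/8$. Thus $c_1\ge3|d_1|$ and $d_1^2/c_1\le d^2/(8c)$. Summing the geometric series proves the last claim.
\end{proof}

\begin{lemma}
\label{lem:quartic}
If $P$ has degree at most three and $P(y)+\eta y^4\ge0$ for all $y\in\R$, then $M(P)\ge-81\eta$.
\end{lemma}

\begin{proof}
The map $M$ is concave and positively homogeneous, hence superadditive. A nonnegative univariate quartic is a sum of squares. We may therefore assume that $P+e^2y^4=q^2$, with $q=\alpha+\beta y+ey^2$, $e\ge0$ and $\eta=e^2$. Then $c=\beta^2+2\alpha e$, $d=2\beta e$ and $\min P\ge\min q^2-e^2$. We apply Lemma~\ref{lem:fold} in three cases.
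\begin{itemize}
\item If $|\beta|\le20e$, then $2|d|\le80e^2$.
\item If $|\beta|>20e$ and $|\alpha|\ge2|\beta|$, then $\min q^2\ge0.9\beta^2\ge2|d|$.
\item If $|\beta|>20e$ and $|\alpha|<2|\beta|$, then $c\ge0.8\beta^2\ge3|d|$ and $d^2/c\le5e^2$.
\end{itemize}
In each case $M(P)\ge-81e^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\|f\|\le1$ and $f_*=\min_{S^n}f$. On a great circle, $f$ is a trigonometric polynomial of degree at most $2k$, so Bernstein's inequality bounds its $j$th derivative by $(2k)^j$. Take the circles $t\mapsto(\cos t,v\sin t)$, with $v$ in a $\delta$-net of $S^{n-1}$ and $\delta=c\sqrt\eps$. One of them passes within $O(\delta)$ of a minimizer. For small $c$, the minimum of $f$ over these circles is therefore at most $f_*+\eps/2$.

Let $k\ge2$. Cover each circle by $O(1/\rho)$ arcs $|t-t_0|\le\rho$, where $\rho=c\eps^{1/4}$. The cubic Taylor polynomial $P$ of $y\mapsto f(t_0+\rho y)$ satisfies
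\[
|f(t_0+\rho y)-P(y)|\le\eta y^4\quad\text{for all }y\in\R,\qquad \eta=(2k\rho)^4/24 .
\]
Hence $P-f_*+\eta y^4\ge0$ on $\R$. Since $M$ commutes with adding constants, the two lemmas give
\[
f_*-81\eta-C2^{-N}\le M_N(P)\le\min_{|t-t_0|\le\rho}f+\eta .
\]
For small $c$ and a suitable $N=O(\log(1/\eps))$, the minimum over all arcs has error $\eps$. There are $O(\eps^{-\gamma})$ arcs, and we combine them in a balanced tree.

Let $k=1$, and return to maxima. On a circle, $h=A+X\cos2t+Y\sin2t$. Its maximum is $A+r$, where $(X,Y)=r(\cos\vartheta,\sin\vartheta)$. Let $E_N$ and $O_N$ be the maxima of $r\cos(\vartheta-j\pi/N)$ over even and over odd integers $j$. Then
\[
E_2=|X|,\qquad O_2=|Y|,\qquad E_{2N}=\max(E_N,O_N),\qquad O_{2N}=\frac{E_N+O_N}{2\cos(\pi/(2N))}.
\]
The last identity is the formula for a sum of two cosines, since the best even and odd indices can be taken adjacent. We have $r\cos(\pi/N)\le E_N\le r$, so $O(\log(1/\eps))$ gates per circle suffice.
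\end{proof}

\section{Linear pieces of a convex network}
\label{app:pieces}

Fix a network of minima and nonnegative sums whose output $G$ approximates $\min f$ with error $\eps$. Delete all nodes that do not feed the output.

We first remove the biases. By equivalence of norms, a suitable multiple $\mu(f)$ of the mean of $f$ satisfies $\|f\|\le\mu(f)$ for all $f\ge0$. Replace the constant term $b$ of each input node by $b\mu(f)$. On nonzero $f\ge0$, the new network computes $\mu(f)G(f/\mu(f))$. We may thus assume that all input nodes are linear and that
\begin{equation}
|G(f)-\min f|\le\eps\mu(f)\qquad\text{for all }f\ge0 .
\label{eq:hom}
\end{equation}

We identify a polynomial $f(y)$ of degree at most $2k$ on $\R^n$ with the form $v_0^{2k}f(v_1/v_0,\dots,v_n/v_0)$. This preserves nonnegativity, and $\|f\|$ is comparable to the largest absolute coefficient. The symbol $1$ denotes the constant polynomial, that is, the form $v_0^{2k}$. The constant function on the sphere is denoted by $\iota$. For $u\in[0,1]^n$, let $\hat u=(1,u)/\sqrt{1+|u|^2}$. Let $f_u\in V_{n,k}$ be the function $v\mapsto\iota(v)-\langle v,\hat u\rangle^2$ on the sphere.

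Run the network on $f_u+\eps\iota$, and let each minimum gate \emph{select} an argument that attains its value. Freezing these selections turns the function $G_g$ at a node $g$ into a linear functional $p^g_u\ge G_g$. Define the \emph{regret}
\[
r_g(u,f)=p_u^g(f)-G_g(f)\ge0 .
\]
For any two points $x,x'$, we have
\begin{equation}
(p_x^g-p_{x'}^g)(f)\le r_g(x,f),\qquad |(p_x^g-p_{x'}^g)(f)|\le r_g(x,f)+r_g(x',f).
\label{eq:pair}
\end{equation}
The \emph{flow} $w_g(u)$ is the sum, over all paths from the output to $g$ that respect the selections, of the products of their weights. In particular, $w_\out=1$.

\begin{lemma}
\label{lem:regret}
For every $u\in[0,1]^n$ we have $p_u^\out(1)\ge c>0$. For every $f\ge0$ and every gate $g$,
\[
|p_u^\out(f)|\le C\big(f(u)+\eps\|f\|\big),\qquad w_g(u)r_g(u,f)\le C\big(f(u)+\eps\|f\|\big).
\]
Moreover, $\sum_g w_g(u)r_g(u,f)\le CD\big(f(u)+\eps\|f\|\big)$.
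\end{lemma}

\begin{proof}
Put $\pi=p_u^\out+\eps\mu$. By Eq.~\eqref{eq:hom}, $\pi(f)\ge\min f\ge0$ for $f\ge0$. Also $\pi(f_u+\eps\iota)\le C\eps$, because $p_u^\out$ equals $G$ at this input. Hence $\pi(f_u)\le C\eps$ and $1\le\pi(\iota)\le C$. The pointwise bound $\iota\le C(v_0^{2k}+f_u)$ holds uniformly in $u$. Applying $\pi$ gives $p_u^\out(1)\ge c$ for small $\eps$.

Let $f\ge0$, and parametrize a great circle by the angle $t$ from $\hat u$. The values of the form at $t$ and $-t$ add up to at most twice its value at $\hat u$, plus $C\|f\|t^2$. The value at $\hat u$ is at most $f(u)$. Since $f_u=\sin^2t$ and the form is even, we obtain $f\le2f(u)\iota+C\|f\|f_u$ on the sphere. Applying $\pi$ bounds $|p_u^\out(f)|$ as claimed. As $G(f)\ge-\eps\mu(f)$, the same bound holds for $r_\out(u,f)$.

At a sum gate, the regret is the weighted sum of the regrets of the arguments. At a minimum gate, it is at least the regret of the selected argument. Expanding from the output gives $\sum_{g\in\mathcal A}w_gr_g\le r_\out$ whenever no path contains two gates of $\mathcal A$. A single gate is such a set. Grouping the gates by the length of their longest path to an input partitions them into $D$ such sets.
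\end{proof}

\section{Probes and their comparison}
\label{app:probes}

Let $B=\lceil\Lambda\rceil$ and $\rho_j=(2B)^{-j}$. Let $J$ be the first index with $\rho_J<\sqrt\eps$, so that $J=O(\log\Lambda)$. We write $X\lesssim Y$ for $X\le\Lambda^CY$. Factors $B$, $J$, $C^J$ and $\log(1/\eps)$ are absorbed by this notation.

Probabilities and expectations refer to the uniform distribution on the finite set
\[
\Omega=\Big\{\sum_{j=1}^J\rho_jz_j:\ z_j\in\{0,\dots,B-1\}^n\Big\}\subset[0,1]^n .
\]
A \emph{cell} of level $j$ consists of the points with given $z_1,\dots,z_j$. It has probability $B^{-nj}$ and diameter at most $\sqrt n\rho_j/2$. If $j<J$, its $B^n$ children are at distance at least $\rho_{j+1}/2$ from each other.

We use two kinds of \emph{probes} at a point $u$. A probe of level $j<J$, or scale $\rho_j$, consists of points in distinct children of the level-$j$ cell of $u$.
\begin{itemize}
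\item A \emph{triple} has three points. It is allowed only if $k\ge2$. Its \emph{cost} is $\rho_j^{-4}$.
\item A \emph{frame} has five points, any three of which span a triangle of area at least $\rho_{j+1}^2/4$. Its cost is $\rho_j^{-2}$.
\end{itemize}

Fix a set $\Theta$ of $3n-2$ unit vectors, any $n$ of which are linearly independent. For a small $c>0$, each vector $z\ne0$ satisfies $|\theta\cdot z|<c|z|$ for at most $n-1$ elements $\theta\in\Theta$. So for a probe $T$ of scale $\rho$, with first points $x_1,x_2,x_3$, we can fix $\theta\in\Theta$ such that the numbers $a_i=\theta\cdot x_i$ differ pairwise by $\gtrsim\rho$. Set
\[
q_i(y)=\theta\cdot y-a_i,\qquad \alpha_i=\prod_{l\ne i}(a_i-a_l)^{-1},\qquad |\alpha_i|\lesssim\rho^{-2}.
\]
The $\alpha_i$ are the weights of a second divided difference, so $\sum_i\alpha_iq_i^2=1$. The \emph{reading} of $T$ at a node $g$ is
\begin{equation}
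\kappa_T(g)=\sum_{i=1}^3\alpha_i\,p_{x_i}^g(q_i^2).
\end{equation}
At an input node, every probe reads $G_g(1)$. At the output, Lemma~\ref{lem:regret} gives
\begin{equation}
|\kappa_T(\out)|\lesssim\eps\rho^{-2}.
\label{eq:out}
\end{equation}

In the next two lemmas, $T$ and $T'$ are probes at the same point $u$, with scales $\rho$ and $\rho'$. The node $g$ is a gate with $w_g\ge\varphi>0$ at all points of both probes.

\begin{lemma}
\label{lem:product}
If $k\ge2$, then
\begin{equation}
\kappa_T(g)-\kappa_{T'}(g)=\sum_{i,l=1}^3\alpha_i\alpha_l'\,\big(p^g_{x_i}-p^g_{x_l'}\big)\big((q_iq_l')^2\big),
\label{eq:product}
\end{equation}
and $\varphi|\kappa_T(g)-\kappa_{T'}(g)|\lesssim\eps(\rho\rho')^{-2}$.
\end{lemma}

\begin{proof}
Multiply each $q_i^2$ by $\sum_l\alpha_l'(q_l')^2=1$, and each $(q_l')^2$ by $\sum_i\alpha_iq_i^2=1$. This gives the identity. The polynomial $(q_iq_l')^2$ is nonnegative, has bounded norm, and vanishes at both $x_i$ and $x_l'$. Now apply Eq.~\eqref{eq:pair} and Lemma~\ref{lem:regret}.
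\end{proof}

\begin{lemma}
\label{lem:frame}
If $T'$ is a frame, then $\varphi|\kappa_T(g)-\kappa_{T'}(g)|\lesssim\eps\min(\rho,\rho')^{-2}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Identify an affine function $q$ with the Euclidean vector $(q(u),\rho'\nabla q)\in\R^{n+1}$. Then $q(x)=\langle q,e_x\rangle$, where $e_x=(1,(x-u)/\rho')$. Also $\|q^2\|\le C|q|^2/(\rho')^2$. Put $\eta=\eps/(\rho')^2$, and call a quadratic form \emph{small} on a subspace if its norm there is $\lesssim\eta$.

For each point $x$ of the two probes, let $P_x(q)=\varphi p_x^g(q^2)$. By Eq.~\eqref{eq:pair} and Lemma~\ref{lem:regret}, $P_x-P_{x'}$ is small on $e_x^\perp\cap e_{x'}^\perp$. We construct one quadratic form $P$ such that every $P-P_x$ is small on $e_x^\perp$. Write $e_1,\dots,e_5$ and $P_1,\dots,P_5$ for the vectors and forms of the frame. Then $1\le|e_i|\le C$. The area condition gives a number $\nu$, with $1\lesssim\nu\le1$, such that $|e_i\wedge e_j\wedge e_l|\ge\nu$ for distinct indices.

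\emph{Step 1: three points.} Complete $e_1,e_2,e_3$ by an orthonormal basis of their orthogonal complement. Let $b_1,\dots,b_{n+1}$ be the dual basis, so that $|b_a|\lesssim1$. Define the symmetric bilinear form of $P$ by $P(b_a,b_{a'})=P_i(b_a,b_{a'})$, where $i$ is the least element of $\{1,2,3\}\setminus\{a,a'\}$. By polarization, any other element of this set changes the entry by $\lesssim\eta$. The space $e_i^\perp$ is spanned by the $b_a$ with $a\ne i$. Hence $P-P_i$ is small on it for $i=1,2,3$.

\emph{Step 2: a further point.} Let $e=e_x/|e_x|$. Suppose that there are three frame indices $i$ for which $P-P_i$ is small on $e_i^\perp$, and that $|e\wedge e_i\wedge e_j|\gtrsim1$ for each pair of them. Then $P-P_x$ is small on three hyperplanes of $e^\perp$ with pairwise angles $\gtrsim1$. Let $\xi_1,\xi_2,\xi_3$ be unit linear forms on $e^\perp$ that define these hyperplanes.

The norm of a product of two linear forms is at least half the product of their norms. Smallness on the first hyperplane gives $P-P_x=\xi_1\xi$ up to a small form, for some linear form $\xi$. Smallness on the second shows that $\xi=t\xi_2$ for some $t\in\R$, up to an error $\lesssim\eta$. Smallness on the third gives $|t|\lesssim\eta$. Thus $P-P_x$ is small on $e^\perp$. With the indices $1,2,3$, this applies to the fourth and fifth points of the frame.

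\emph{Step 3: an arbitrary point.} Three suitable indices exist for every unit vector $e$. Fix a small constant $c>0$. If $|e\wedge e_i|<c\nu$ for some $i$, then any three other indices work. Otherwise, call a pair $\{i,j\}$ bad if $|e\wedge e_i\wedge e_j|<c^2\nu^2$. If two bad pairs $\{i,j\}$ and $\{i,l\}$ shared an index, then $e_j$ and $e_l$ would lie within $c\nu$ of the plane spanned by $e$ and $e_i$. This contradicts $|e_i\wedge e_j\wedge e_l|\ge\nu$. So there are at most two bad pairs. Discarding one index from each leaves at least three.

\emph{Step 4: the readings.} The function $a\mapsto P(\theta\cdot y-a)$ is a quadratic polynomial whose coefficient of $a^2$ is $P(1)$. Therefore $\sum_i\alpha_iP(q_i)=P(1)$. Since $q_i\in e_{x_i}^\perp$ and $|q_i|\le C\max(\rho,\rho')$,
\[
|\varphi\kappa_T(g)-P(1)|\lesssim\eta\,\rho^{-2}\max(\rho,\rho')^2=\eps\min(\rho,\rho')^{-2}.
\]
In the same way, $|\varphi\kappa_{T'}(g)-P(1)|\lesssim\eta$.
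\end{proof}

Together, the lemmas show that any two such probes, of costs $K$ and $K'$, satisfy
\begin{equation}
\varphi|\kappa_T(g)-\kappa_{T'}(g)|\lesssim\eps(K+K').
\label{eq:cost}
\end{equation}

\section{Lower bound at arbitrary depth}
\label{app:any}

Given $w:\Omega\to[0,\infty)$, call a probe at $u$ \emph{admissible} if all its points $x$ satisfy $w(x)\ge w(u)$.

\begin{lemma}
\label{lem:branch}
There is an integer $C_1\ge1$, depending only on $n$, with the following property. Within a cell of level $j<J$, the points that have no admissible frame of level $j$ meet at most $C_1B$ children. If $k\ge2$, those that have no admissible triple of level $j$ meet at most two children.
\end{lemma}

\begin{proof}
Let $S$ be either of the two sets. It cannot contain a level-$j$ probe of the corresponding kind, because that probe would be admissible for a point of $S$ that minimizes $w$. This proves the claim for triples.

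A line passes within $\rho_{j+1}$ of only $O(B)$ children. If $S$ meets more than $C_1B$ children, we can therefore choose five of its points in turn, each in a new child and at distance at least $\rho_{j+1}$ from all lines through two earlier points. These form a frame.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let $K(u)$ be the least cost of an admissible probe at $u$, or $\infty$ if there is none. Then $\Pr(K>t)\lesssim t^{-\gamma}$ for $1\le t\le1/\eps$. Consequently, $\E[\eps K;\,K\le1/\eps]\lesssim\eps^{\min(\gamma,1)}$.
\end{lemma}

\begin{proof}
Let $j_2\le J$ be the first level with $\rho_{j_2}<t^{-1/2}$. If $k\ge2$, let $j_1\le j_2$ be the first level with $\rho_{j_1}<t^{-1/4}$. If $k=1$, let $j_1=0$. By Lemma~\ref{lem:branch}, the set $\{K>t\}$ meets at most $2^{j_1}(C_1B)^{j_2-j_1}$ cells of level $j_2$. Since $B^{-j}=2^j\rho_j$, its probability is $\lesssim\rho_{j_1}\rho_{j_2}^{n-1}\le t^{-\gamma}$. Integrating over $t$ gives the second claim.
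\end{proof}

We now attach probes to the network. A sum gate has one \emph{state}, and a minimum gate has one state for each of its two selections. For a state $\sigma$ of $g$, put $w_\sigma(u)=w_g(u)$ if $u$ puts $g$ in that state, and $w_\sigma(u)=0$ otherwise. A \emph{wire} $e$ leads from a state $\sigma$ to an argument used in that state. It has a weight $\lambda_e$, equal to one at a minimum gate, and carries the flow $\varphi_e=\lambda_ew_\sigma$. There are at most $2s$ states and $2s$ wires. At every node other than the output,
\begin{equation}
w_g=\sum_{e\text{ into }g}\varphi_e .
\label{eq:flow}
\end{equation}

\begin{lemma}
\label{lem:telescope}
Fix $u\in\Omega$. For each gate $g$ with $w_g(u)>0$, let $T_g$ be a probe at $u$ that is admissible for $w_\sigma$, where $\sigma$ is the state of $g$ at $u$. Then
\begin{equation}
c\le|\kappa_{T_\out}(\out)|+\sum_{e:\,g\to g'}\varphi_e(u)\,\big|\kappa_{T_g}(g')-\kappa_{T_{g'}}(g')\big| ,
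\label{eq:main}
\end{equation}
where the sum runs over wires between gates with $\varphi_e(u)>0$. For each such wire, $w_{g'}\ge\varphi_e(u)$ at all points of $T_g$ and $T_{g'}$.
\end{lemma}

\begin{proof}
Every point of $T_g$ has $w_\sigma>0$, so it puts $g$ in the same state $\sigma$. Hence $\kappa_{T_g}(g)=\sum_{e:\sigma\to g'}\lambda_e\kappa_{T_g}(g')$. Multiply by $w_g(u)$, sum over the gates and use Eq.~\eqref{eq:flow}. This gives
\[
\kappa_{T_\out}(\out)-\sum_{\text{inputs }g}w_g(u)G_g(1)=\sum_{e:\,g\to g'}\varphi_e(u)\big(\kappa_{T_g}(g')-\kappa_{T_{g'}}(g')\big).
\]
The sum over the inputs is $p_u^\out(1)\ge c$, which proves Eq.~\eqref{eq:main}. Finally, $w_{g'}(x)\ge\varphi_e(x)\ge\varphi_e(u)$ for $x\in T_g$, and $w_{g'}(x)\ge w_{g'}(u)\ge\varphi_e(u)$ for $x\in T_{g'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For each state $\sigma$, let $K_\sigma$ be the function of Lemma~\ref{lem:tail} for $w=w_\sigma$. Call $u$ exceptional if $K_\sigma(u)>1/\eps$ for some $\sigma$. This has probability $\lesssim s\eps^\gamma$. If the probability is at least $1/2$, we are done.

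Otherwise, apply Lemma~\ref{lem:telescope} to every other $u$, with probes of least cost. By Eq.~\eqref{eq:cost}, a wire from $\sigma$ to $g'$ contributes $\lesssim\eps K_\sigma(u)+\eps\sum_{\sigma'}K_{\sigma'}(u)$, where $\sigma'$ ranges over the at most two states of $g'$. Eq.~\eqref{eq:out} bounds the output term in the same way. Averaging over the points that are not exceptional gives $1\lesssim s\,\eps^{\min(\gamma,1)}$.
\end{proof}

\section{Lower bound for higher band limits on $SO(3)$}
\label{app:depth}

Let $n=3$ and $k\ge2$. Fix a level $j_*$ whose scale $\rho_*=\rho_{j_*}$ is at least $\eps^{1/4}$. We now use triples only at levels below $j_*$, and frames only at levels from $j_*$ on. Comparisons that involve a frame are still charged to single wires. Comparisons of two triples are charged to the total regret in Lemma~\ref{lem:regret}. For this, no point may be used by too many triples.

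\begin{lemma}
\label{lem:assign}
For every $w:\Omega\to[0,\infty)$, one can assign an admissible probe to each $u$ outside a set of probability $\lesssim\rho_*\eps$, so that:
\begin{enumerate}
\item each probe is a triple of level less than $j_*$ or a frame of level at least $j_*$;
\item the probability of receiving a frame of level $j$ is $\lesssim\rho_*\rho_j^2$;
\item each $x\in\Omega$ belongs to the triples of at most $3J$ points $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j_*\le j<J$, let $S_j$ consist of the points for which $j$ is the first level, from $j_*$ on, with an admissible frame. Let $S_J$ consist of the remaining points. By Lemma~\ref{lem:branch}, each cell of level $j_*$ contains at most
\[
N_j=(C_1B)^{j-j_*}B^{3(J-j)}
\]
points of $S_j$, and $N_j/|\Omega|\lesssim\rho_*\rho_j^2$.

Treat each $S_j$ separately, going through the levels $i=j_*-1,\dots,0$. Suppose that each cell of level $i+1$ contains at most $N$ unassigned points of $S_j$. In each cell of level $i$, list the unassigned points by decreasing $w$. Cut the list into blocks of $3N$ points, the last of which may be shorter.

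Sort each full block by child, and group the positions $t,\,t+N,\,t+2N$ for $1\le t\le N$. A child occupies at most $N$ consecutive positions, so each group is a triple of level $i$. Give the points of every block except the first the triples of the preceding block, using each triple at most three times. These triples are admissible. At most $3N$ points of the cell remain unassigned.

At the end, at most $3^{j_*}N_j$ points of $S_j$ are unassigned. If $j<J$, give them their frames of level $j$. Those of $S_J$ form the excluded set, whose probability is $\lesssim\rho_*\rho_J^2\le\rho_*\eps$. Each point was used at most three times per level.
\end{proof}

\begin{lemma}
\label{lem:budget}
There are functions $Y_g:\Omega\to[0,\infty)$, one for each gate, such that
\[
\sum_gw_g(x)Y_g(x)\lesssim D\,(\eps/\rho_*^4)^{2/3}\qquad\text{for all }x\in\Omega,
\]
and any two triples $T,T'$ at a common point, of levels less than $j_*$, satisfy
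\[
|\kappa_T(g)-\kappa_{T'}(g)|\lesssim\sum_{x\in T\cup T'}Y_g(x).
\]
\end{lemma}

\begin{proof}
Fix a level $i<j_*$. Put $R=\rho_i$ and $\tau=(\eps/R)^{1/3}$. Then $\tau\le R$, and cells of level $i$ have diameter at most $R$. Fix a point in each such cell, and let $o$ be the one in the cell of $x$. With $y$ as the variable of the test polynomials, define
\begin{align*}
\Xi_g(x)&=\sum_{\theta,\theta'\in\Theta}\frac1R\int_{-2R}^{2R}r_g\Big(x,\ \big(\theta\cdot(y-x)\big)^2\big(\theta'\cdot(y-x)-b\big)^2\Big)\,db,\\
\Gamma_g(x)&=\sum_{\theta\in\Theta}\ \sum_{t\in\{-1,0,1\}}r_g\Big(x,\ \big(\theta\cdot(y-o)/R-t\big)^2\Big).
\end{align*}
These tests do not depend on $g$. Those in $\Xi_g$ vanish at $x$ and have bounded norm. Those in $\Gamma_g$ are bounded at $x$ and have norm $O(R^{-2})=O(1/\eps)$. Lemma~\ref{lem:regret} gives $\sum_gw_g\Xi_g\le CD\eps$ and $\sum_gw_g\Gamma_g\le CD$. Therefore $Z_g^i=(R/\tau)\Xi_g+\tau^2R^2\Gamma_g$ satisfies
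\begin{equation}
\sum_gw_g(x)Z_g^i(x)\le CD\,\eps^{2/3}R^{4/3}.
\label{eq:Z}
\end{equation}

Let $x,x'$ lie in one cell of level $i$, and let $\theta,\theta'\in\Theta$. Put $q=\theta\cdot(y-x)$, $q'=\theta'\cdot(y-x')$ and $\Delta=p_x^g-p_{x'}^g$. Apply the first inequality in Eq.~\eqref{eq:pair} to $q^2(q'-b)^2$ and average over $|b|\le\tau$. Since $|b+\theta'\cdot(x'-x)|\le2R$, we get
\[
\Delta\big((qq')^2\big)+\frac{\tau^2}{3}\Delta(q^2)\le\frac{R}{2\tau}\,\Xi_g(x).
\]
The polynomial $q^2/R^2$ is a linear combination, with bounded coefficients, of the three tests with direction $\theta$ in $\Gamma_g$. These tests are the same for $x$ and $x'$. Hence $|\Delta(q^2)|\le CR^2(\Gamma_g(x)+\Gamma_g(x'))$. Exchanging the roles of $(x,q)$ and $(x',q')$ gives the bound for the opposite sign, and so
\[
\big|\Delta\big((qq')^2\big)\big|\le C\big(Z_g^i(x)+Z_g^i(x')\big).
\]

Set $Y_g=\sum_{i<j_*}(\rho_i\rho_*)^{-2}Z_g^i$. The first claim follows from Eq.~\eqref{eq:Z} and $\rho_i\ge\rho_*$. For the second, let $i$ be the smaller of the levels of $T$ and $T'$. All their points lie in one cell of level $i$, and the coefficients in Eq.~\eqref{eq:product} are $\lesssim(\rho_i\rho_*)^{-2}$ in absolute value.
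\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
We first show that, uniformly in $j_*$,
\begin{equation}
1\lesssim s\,\eps\rho_*+D\,(\eps/\rho_*^4)^{2/3}.
\label{eq:trade}
\end{equation}
Apply Lemma~\ref{lem:assign} to every $w_\sigma$, and write $T_\sigma(u)$ for the assigned probe. The union of the excluded sets has probability $\lesssim s\eps\rho_*$. If this probability is at least $1/2$, then Eq.~\eqref{eq:trade} holds. Otherwise, we average Eq.~\eqref{eq:main} over the other points.

If one of the two probes on a wire is a frame, then the smaller scale belongs to a frame. Lemma~\ref{lem:frame} and property 2 of Lemma~\ref{lem:assign} bound the average contribution of this case by
\[
\lesssim\sum_{j}\eps\rho_j^{-2}\cdot\rho_*\rho_j^2\lesssim\eps\rho_*
\]
per wire. By Eq.~\eqref{eq:out}, the output term contributes $\lesssim\eps\rho_*+\eps\rho_*^{-2}$. Here $\eps\rho_*^{-2}\le(\eps/\rho_*^4)^{2/3}$, because $\eps\le\rho_*^4\le1$.

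It remains to treat the terms with two triples. Admissibility and property 3 give, for every state $\sigma$ and every function $Y\ge0$,
\begin{equation}
\E_u\Big[w_\sigma(u)\sum_{x\in T_\sigma(u)}Y(x);\ T_\sigma(u)\text{ is a triple}\Big]\le3J\,\E_x\big[w_\sigma(x)Y(x)\big].
\label{eq:transport}
\end{equation}
Consider all wires into a gate $g$, and apply Lemma~\ref{lem:budget} at $g$. For the triple at the source $\sigma$ of a wire $e$, multiply Eq.~\eqref{eq:transport} by $\lambda_e$, with $Y=Y_g$, and sum over $e$ by Eq.~\eqref{eq:flow}. For the triple at $g$ itself, first sum the flows by Eq.~\eqref{eq:flow}, and then apply Eq.~\eqref{eq:transport} to the states of $g$. Both parts are $\lesssim\E[w_gY_g]$. Their sum over $g$ is $\lesssim D(\eps/\rho_*^4)^{2/3}$. This proves Eq.~\eqref{eq:trade}.

Let $\Lambda^{C_2}\ge1$ be the factor hidden in Eq.~\eqref{eq:trade}, and put $t=(2\Lambda^{C_2}D)^{3/8}\eps^{1/4}$. If $t\le1$, choose $\rho_*$ to be the smallest scale that is at least $t$. Then $\rho_*\lesssim t$, and the second term of Eq.~\eqref{eq:trade}, multiplied by $\Lambda^{C_2}$, is at most $1/2$. Hence
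\[
1\lesssim s\,\eps\,t\lesssim s\,D^{3/8}\eps^{5/4}.
\]
If $t>1$, then $D^{3/8}\gtrsim\eps^{-1/4}$, and the bound $s\gtrsim\eps^{-1}$ of Theorem~\ref{thm:any} gives the same conclusion.
\end{proof}

\end{document}
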